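# Equal Offers by Imitation: A Short Solution of the Multi-Proposer-Multi-Responder Ultimatum Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krakovská, Hanel and Broom solved an Ultimatum Game with $K\ge2$ proposers and $L\ge2$ responders. Whenever some offer is positive, the responders have a unique evolutionarily stable strategy. If they play it, the proposers have a unique pure equilibrium with offers not all zero. We give a short, self-contained proof of this theorem. The main step shows that if offers differ and all proposers earn something, then the lowest or the highest bidder gains by copying the other. This replaces the comparison of first-order conditions, and the responders' equilibrium is never differentiated. The same step applies when offers are confined to a grid.

## Introduction

In the Ultimatum Game (UG) of Güth et al. [1], a proposer suggests how to divide a reward and a responder takes or leaves the offer. Subgame perfection gives the responder essentially nothing, while experimental subjects offer far more. Competition also matters: observed offers rise when proposers compete (Roth et al. [2]) and fall when responders do (Fischbacher et al. [3]).

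Krakovská et al. [4] placed competition on both sides in their Multi-Proposer-Multi-Responder (MPMR) UG. They selected the responders' behaviour by evolutionary stability and derived a unique non-degenerate equilibrium offer. The hardest part of their proof is to exclude unequal offers. They differentiate the implicitly defined strategy of the responders and compare the resulting first-order conditions.

The same game is known in economics as directed search, with $1-s$ read as a posted price or $s$ as a wage (see Peters [5]). Burdett et al. [6] computed its symmetric equilibrium. Galenianos and Kircher [7, 8] proved that pure equilibria exist with heterogeneous firms and that identical firms post the same wage. Kim and Camera [9] proved uniqueness with heterogeneous sellers by means of directional derivatives. The proposers' part of the theorem is therefore also contained in this literature. Norman [10] obtained uniqueness through strategic complementarity in a related class of models that includes Poisson populations. The responders' equilibrium is an ideal free distribution in the sense of Fretwell and Lucas [11], and its uniqueness is well known (see e.g. Collet and Korman [12]).

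Here we exclude unequal offers using just two deviations, in which the extreme bidders copy each other. Combining the incentives of two players to take each other's action is a familiar device in symmetric supermodular games (see Amir et al. [13]). Our contribution, which to our knowledge is new, is an explicit lower bound on the demand that a copier attracts. With this bound the device works without any proof of supermodularity.

We first recall the model and state the theorem. We then illustrate the idea with two players on each side, treat the general case, and compare the proof with earlier ones. The Supplementary Information below contains the two short proofs of stability and of equal offers. No proof depends on a cited result.

## The Model

Each of $K\ge2$ proposers announces an offer $s_i\in[0,1]$. Having seen $s=(s_1,\dots,s_K)$, each of $L\ge2$ responders independently selects one proposer or nobody. A proposer $i$ who is selected keeps $1-s_i$ and pays $s_i$ to one of the selecting responders, drawn uniformly. All other players get zero.

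A responder's strategy is a vector $q$ of selection probabilities with $\sum_iq_i\le1$. We write $\Pi(q;p^{L-1})$ for its payoff against $L-1$ opponents who play $p$, and similarly for other lists of opponents. Evolutionarily stable strategies (ESS) and their levels are defined as in [4] (see Definition 1 below).

Two polynomials on $[0,1]$ describe the game:

$$
f(x)=\sum_{n=0}^{L-1}(1-x)^n,\qquad m(x)=xf(x)=1-(1-x)^L. \tag{1}
$$

The function $f$ decreases strictly from $L$ to $1$, and $m$ is strictly increasing and strictly concave.

Suppose every responder selects a given proposer with probability $x$, which we call that proposer's *share*. The proposer is then paired with probability $m(x)$. By symmetry, each responder is the partner with probability $m(x)/L$. A responder who does select this proposer is therefore paired with probability $f(x)/L$, which is also correct at $x=0$. Hence, under a common strategy $p$, the payoffs of proposer $i$ and of a responder who switches to $q$ are

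$$
\Pi_{P,i}=(1-s_i)\,m(p_i),\qquad \Pi(q;p^{L-1})=\frac1L\sum_iq_i\,s_if(p_i). \tag{2}
$$

**Main Theorem** (Krakovská et al. [4]). *Let $K,L\ge2$.*

*(a) For every $s\ne0$ the responders have exactly one ESS. It is the unique probability vector satisfying (4) below, and its level is at most one.*

*(b) Suppose that proposers use pure strategies and that responders play the ESS after every $s\neq0$. Then exactly one offer vector $s\ne0$ gives a subgame-perfect Nash equilibrium. In it every proposer offers*

$$
s^*=\frac{L(K-1)^L}{K^{L+1}-(K-1)^{L-1}\big((K-1)K+L\big)}\in(0,1). \tag{3}
$$

*Each proposer earns $(1-s^*)\,m(1/K)$ and each responder earns $s^*\frac KL\,m(1/K)$.*

*(c) Under the same assumptions, $s=0$ gives an equilibrium if and only if the responders' play at $s=0$ selects every proposer with probability one. This is possible exactly when $K\le L$.*

## Two Proposers and Two Responders

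The smallest case shows the idea, although we do not use it later. Suppose that $s_1\ne s_2$ and that both proposers earn something. Their shares $p$ and $1-p$ make the responders indifferent, so $s_1f(p)=s_2f(1-p)$ and $p\ne\frac12$. The product of the proposers' payoffs is

$$
(1-s_1)(1-s_2)\,m(p)\,m(1-p).
$$

If either proposer copies the other, both shares become $\frac12$. The payoffs from these two unilateral deviations have product

$$
(1-s_2)(1-s_1)\,m(\tfrac12)^2 .
$$

The second product is larger, because $\sqrt{m(p)m(1-p)}\le\frac12\big(m(p)+m(1-p)\big)<m(\frac12)$. So at least one of the deviations is profitable.

With more proposers the shares after copying are no longer explicit, but a lower bound on them will be enough.

## $K$ Proposers and $L$ Responders

### Responders' Strategy

Let $s\ne0$. By (2), a strategy $p$ is a best reply to itself exactly when it is a probability vector and

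$$
p_i>0\quad\Longrightarrow\quad s_if(p_i)=C,\qquad\text{where } C:=\max_j s_jf(p_j)>0. \tag{4}
$$

A solution exists by the potential argument of Beckmann et al. [14]. Take a probability vector that maximises $\sum_is_i\int_0^{p_i}f$. If (4) failed at $i$, moving a little mass from $i$ to an index attaining $C$ would increase this sum.

Every solution $p$ obeys the following *comparison principle*. For any probability vector $y$,

$$
s_if(y_i)=\max_j s_jf(y_j)\quad\Longrightarrow\quad p_i\ge y_i. \tag{5}
$$

Indeed, the hypothesis forces $s_i>0$. If $p_i<y_i$, then $p_j>y_j$ for some $j$, and we get the contradiction

$$
C=s_jf(p_j)\le s_jf(y_j)\le s_if(y_i)<s_if(p_i)\le C .
$$

If $y$ also solves (4), then (5) gives $p_i\ge y_i$ whenever $y_i>0$. Both vectors sum to one, so $p=y$. Thus (4) has a unique solution $p(s)$. In particular, equal offers receive equal shares.

Theorem 1 of the Supplementary Information shows that $p(s)$ is the unique ESS and has level at most one. This is part (a).

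### Proposers' Strategy

*Equilibrium offers are equal.* The offer $t=f(1/K)/L\in(0,1)$ earns a positive payoff whatever the other proposers do. For if it received share zero, some other proposer would have $p_j>1/K$, and then

$$
C=s_jf(p_j)<f(1/K)=tf(0)\le C .
$$

So all proposers have positive payoffs in equilibrium. Theorem 2 of the Supplementary Information shows that, if their offers differed, one of them would gain by copying another. Hence in an equilibrium with $s\ne0$ everybody makes the same offer $\sigma\in(0,1)$.

*The common offer.* It remains to decide which $\sigma\in(0,1)$ are equilibria. The calculation is essentially that of Burdett et al. [6]. Let one proposer offer $t\in[0,1]$ and receive share $x$, while the others offer $\sigma$ and each receive $z=(1-x)/(K-1)$. If $x>0$, then (4) gives $tf(x)\ge\sigma f(z)$. For every $t$, the deviator's payoff therefore satisfies

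$$
m(x)-x\,tf(x)\ \le\ U(x):=m(x)-\sigma x f\!\left(\frac{1-x}{K-1}\right). \tag{6}
$$

Conversely, each $x$ near $1/K$ is produced by the admissible offer $t=\sigma f(z)/f(x)$, with equality in (6). The value $x=1/K$ corresponds to $t=\sigma$.

Since $1-z=(K-2+x)/(K-1)$, the expression $xf(z)$ is a polynomial in $x$ with non-negative coefficients. So $U$ is concave on $[0,1]$, and $\sigma$ is an equilibrium if and only if $U'(1/K)=0$.

We solve this equation in terms of the elasticity of $m$,

$$
\eta(x):=\frac{xm'(x)}{m(x)}=\frac{L}{\sum_{n=0}^{L-1}(1-x)^{-n}}\in(0,1),\qquad 0<x<1. \tag{7}
$$

From $m=xf$ we have $m'=\eta f$ and $xf'=(\eta-1)f$. Writing $\eta_K=\eta(1/K)$, we obtain

$$
U'(1/K)=f(1/K)\left(\eta_K-\sigma\,\frac{K-\eta_K}{K-1}\right).
$$

This vanishes for exactly one $\sigma$, namely

$$
s^*=\frac{(K-1)\,\eta_K}{K-\eta_K}\in(0,1),\qquad\text{where}\quad \eta_K=\frac{L(K-1)^{L-1}}{K^L-(K-1)^L}. \tag{8}
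$$

Clearing denominators gives (3), and the payoffs follow from (2). This proves part (b).

*Zero offers.* At $s=0$ any play of the responders is optimal. A proposer who alone offers $\varepsilon>0$ attracts all responders and earns $1-\varepsilon$. So $s=0$ is an equilibrium exactly when every proposer already earns $1$, that is, is selected with probability one. By independence, this means that each proposer is selected with certainty by some responder. That can be arranged exactly when $K\le L$, which proves part (c).

## Discussion

The proof in [4] uses a positive-definiteness lemma for a Hessian, two monotonicity lemmas proved by induction on $L$, implicit differentiation of $p(s)$, and a comparison of coupled first-order conditions. It ends with a second-derivative test at $s^*$. None of these is needed here. Stability follows from one identity, and equal offers follow from (5) and the evident monotonicity of (7). The concave polynomial $U$ covers all deviations from $s^*$, large ones included.

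The results in [7–9] allow heterogeneous sellers, which our argument does not. As far as we know, their proofs also rest on derivatives of the implicitly defined demand, although we have not made a line-by-line comparison. For identical proposers, the present proof does not even need to establish that $p(s)$ is continuous.

The copying argument also gives something that first-order conditions cannot. Its two deviations use only offers that are already on the table, and the factors $1-s_i$ cancel. So suppose that offers are restricted to a common subset of $[0,1]$, such as the monetary grid of an experiment, and that $1-s_i$ is replaced by any common valuation $v(s_i)$. If responders play the ESS, every pure equilibrium in which all proposers have positive payoffs still has equal offers.

Finally, (8) explains the large-population limit found in [4]. If $K,L\to\infty$ with $K/L\to c\in(0,\infty)$, then $s^*$ and $\eta_K$ both tend to $1/\big(c(e^{1/c}-1)\big)$. The limiting offer is the elasticity of a proposer's chance of being selected.

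## Conclusions

We have reproved the solution of the MPMR UG for all $K,L\ge2$, with pure offers and evolutionarily stable responders. Unequal offers cannot be an equilibrium, because some proposer either earns nothing or gains by imitation. Once offers are equal, a single linear equation determines their value. As in [4], we have not considered randomised offers, or asymmetric responder equilibria after non-zero offers.

## Supplementary Information

The two theorems below use only the notation (1), (2) and (7), the solution $p(s)$ of (4), and the comparison principle (5).

### Evolutionarily Stable Strategy

We use the multiplayer definition adopted in [4] (see Broom and Rychtář [15]).

**Definition 1.** For strategies $p,q$ and $0\le j\le L-1$, put

$$
D_j=\Pi(p;p^{L-1-j},q^j)-\Pi(q;p^{L-1-j},q^j).
$$

The strategy $p$ is an *ESS* if, for every $q\ne p$, the sequence $D_0,\dots,D_{L-1}$ has a non-zero term and the first such term is positive. Its *level* is the largest index, over all $q\neq p$, at which this first term occurs.

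The next proof studies the same quadratic as [4], but writes it directly as a sum of squares.

**Theorem 1.** *Let $K,L\ge2$ and $s\ne0$. Then $p=p(s)$ is the unique ESS, and its level is at most one.*

*Proof.* An ESS is a best reply to itself, so $p$ is the only candidate. Let $q\ne p$. We know that $D_0\ge0$.

Let $N_i$ count the responders who select $i$ among $L-2$ who play $p$, and put

$$
d_i=\mathbb E\left[\frac1{N_i+1}-\frac1{N_i+2}\right]>0 .
$$

When one of a responder's $L-1$ opponents switches from $p$ to $q$, the chance of being paired after selecting $i$ changes by $d_i(p_i-q_i)$. Therefore

$$
D_1=D_0+\sum_i s_id_i(p_i-q_i)^2 .
$$

If $D_0=0$, then $q$ is a best reply to $p$, so like $p$ it puts no weight on zero offers. Thus $q_i\ne p_i$ for some $i$ with $s_i>0$, and $D_1>0$. ∎

The level is zero exactly when the maximum in (4) is attained only once, that is, when one offer exceeds $L$ times every other offer. In all other cases it is exactly one. This is why we have written "at most one" for the "level 1" of [4].

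### Proposers' Subgame-Perfect Nash Strategy

We first record how $m$ responds when a share is rescaled.

**Lemma 1.** *For $\lambda>0$ and $0<x\le\min(1,1/\lambda)$, let $r_\lambda(x)=m(\lambda x)/m(x)$. Then $r_\lambda$ is non-increasing if $\lambda\ge1$ and non-decreasing if $\lambda\le1$.*

*Proof.* We have $x\,(\log r_\lambda)'(x)=\eta(\lambda x)-\eta(x)$, and $\eta$ is decreasing by (7). ∎

**Theorem 2.** *Let $K,L\ge2$ and let the responders play $p(s)$ after every $s\ne0$. Suppose that the offers are not all equal and that every proposer has a positive payoff. Then a lowest bidder gains strictly by copying the highest offer, or a highest bidder gains strictly by copying the lowest offer.*

*Proof.* All shares are positive, so $s_jf(p_j)=C$ for every $j$, and higher offers have higher shares. Label the proposers so that $p_1\le\dots\le p_K$, and put

$$
\delta=p_K-p_1\in(0,1),\qquad \alpha=\frac1{1-\delta}>1,\qquad \beta=\frac1{1+\delta}<1 .
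$$

Let proposer $i$ copy proposer $k$, where $(i,k,\lambda)$ is either $(K,1,\alpha)$ or $(1,K,\beta)$. Form a vector $y$ from $p$ by replacing $p_i$ with $p_k$ and then multiplying all entries by $\lambda$. In both cases $y$ is a probability vector. For $j\ne i$,

$$
s_jf(y_j)=C\,\frac{f(\lambda p_j)}{f(p_j)}=\frac C\lambda\,r_\lambda(p_j).
$$

By Lemma 1, in both cases this is largest at $j=k$. The copier now has the same offer and the same entry of $y$ as proposer $k$. So (5), applied to the new offers, gives the copier a share of at least $\lambda p_k$, and hence a payoff of at least

$$
(1-s_k)\,m(\lambda p_k)=\Pi_{P,k}\;r_\lambda(p_k).
$$

The product of the two deviation payoffs is therefore at least $\Pi_{P,1}\Pi_{P,K}\,r_\alpha(p_1)\,r_\beta(p_K)$.

We have $\alpha p_1\le p_K$, because $(1-\delta)p_K-p_1=\delta(1-p_K)\ge0$. Lemma 1 then gives

$$
r_\alpha(p_1)\,r_\beta(p_K)\ \ge\ r_\alpha(p_1)\,r_\beta(\alpha p_1)=\frac{m\big(p_1/(1-\delta^2)\big)}{m(p_1)}>1 .
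$$

So the product of the deviation payoffs exceeds $\Pi_{P,1}\Pi_{P,K}$, and at least one of the two deviations is strictly profitable. ∎

## References

1. W. Güth, R. Schmittberger and B. Schwarze, An experimental analysis of ultimatum bargaining, *J. Econ. Behav. Organ.* **3**, 367–388 (1982).
2. A. E. Roth, V. Prasnikar, M. Okuno-Fujiwara and S. Zamir, Bargaining and market behavior in Jerusalem, Ljubljana, Pittsburgh, and Tokyo: an experimental study, *Am. Econ. Rev.* **81**, 1068–1095 (1991).
3. U. Fischbacher, C. M. Fong and E. Fehr, Fairness, errors and the power of competition, *J. Econ. Behav. Organ.* **72**, 527–545 (2009).
4. H. Krakovská, R. Hanel and M. Broom, Fairness in Multi-Proposer-Multi-Responder Ultimatum Game, arXiv:2408.02410 (2024).
5. M. Peters, Bertrand equilibrium with capacity constraints and restricted mobility, *Econometrica* **52**, 1117–1127 (1984).
6. K. Burdett, S. Shi and R. Wright, Pricing and matching with frictions, *J. Polit. Econ.* **109**, 1060–1085 (2001).
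7. M. Galenianos and P. Kircher, Heterogeneous firms in a finite directed search economy, PIER Working Paper 07-003 (2007).
8. M. Galenianos and P. Kircher, On the game-theoretic foundations of competitive search equilibrium, *Int. Econ. Rev.* **53**, 1–21 (2012).
9. J. Kim and G. Camera, Uniqueness of equilibrium in directed search models, *J. Econ. Theory* **151**, 248–267 (2014).
10. P. Norman, Matching with frictions and entry with Poisson distributed buyers and sellers, working paper (2016).
11. S. D. Fretwell and H. L. Lucas, On territorial behavior and other factors influencing habitat distribution in birds, *Acta Biotheor.* **19**, 16–36 (1969).
12. S. Collet and A. Korman, Intense competition can drive selfish explorers to optimize coverage, arXiv:1805.01319 (2018).
13. R. Amir, M. Jakubczyk and M. Knauff, Symmetric versus asymmetric equilibria in symmetric supermodular games, *Int. J. Game Theory* **37**, 307–320 (2008).
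14. M. Beckmann, C. B. McGuire and C. B. Winsten, *Studies in the Economics of Transportation* (Yale University Press, 1956).
15. M. Broom and J. Rychtář, *Game-Theoretical Models in Biology*, 2nd ed. (Chapman and Hall/CRC, 2022).
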